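# The Price of a Global Tree in Federated LoRA: Squared-Error Trade-offs under Monotone Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

FedTreeLoRA shares adapters within client clusters that may split, but never regroup, from one layer to the next. The rationale is that clients diverge with depth. We determine the worst-case cost of this restriction when the rationale holds exactly. In our model, every distance between the target adapters of $N$ clients is nondecreasing over $L$ layers, and the loss is squared adapter error summed over layers.

Suppose that a tree must come within a factor $\alpha$ of the error of an unconstrained layer-wise clustering, and that the depth is unrestricted. For $\alpha=N^a$ with fixed $0<a\le1$, the worst-case growth in the number of experts is $\Theta(N^{b(a)})$, where $b(a)=\max_{m\in\mathbb N}(m-1)(1/m-a/2)$. For constant $\alpha\ge64$ it is $Ne^{-\Theta(\sqrt{\log N})}$, close to the factor $N$ of purely local training. The lower bounds use rank-one adapters and survive mixing with an external expert. When adapters are estimated by averaging Gaussian observations, the best tree loses a worst-case factor $\Theta(\min\{L,N^{1/3}\})$ in risk.

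## 1 Introduction

Federated fine-tuning with Low-Rank Adaptation (LoRA) [9] must decide which clients share which adapters. A *flat* method uses one grouping of the clients in every layer. Bian et al. [3] observe that clients agree more in shallow layers than in deep ones, and infer that the groupings should form a tree. Their method, FedTreeLoRA, builds one dendrogram from layer-averaged distances and cuts it more finely as the depth increases. Each client then mixes the expert of its own cluster with an external expert.

This design could be improved by choosing a better tree or by giving up the tree. We quantify both possibilities. If the layers were unrelated, there would be no reason to expect a tree to work. We therefore grant the premise in a strong form, which we call **monotone heterogeneity**: no two clients are ever closer in a deeper layer than in a shallower one.

There are two reasons to expect trees to be nearly optimal under this assumption. Groups of clients with identical targets are automatically nested. Also, for a single metric, nested clusterings lose only a constant factor [5, 11, 15]. We show that the expectation fails. A deep layer can afford to ignore a small distinction that matters across many shallow layers. A tree must carry every such distinction forward, and the numbers of clusters multiply.

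All our results assume monotone heterogeneity and a squared error that is additive over layers. Our contributions are as follows.

- We convert any layer-wise clustering into a tree in polynomial time, with an explicit trade-off between error and number of experts (Theorem 5.1).
- We give a matching construction (Theorem 5.2 and Corollary 5.3). With unrestricted depth, the optimal exponent is piecewise linear, with breakpoints at the reciprocals of the triangular numbers. The lower bound covers arbitrary cuts of any dendrogram and any constant number of experts per cluster.
- In a Gaussian observation model, we show that the worst-case risk ratio of the best tree is $\Theta(\min\{L,N^{1/3}\})$ (Theorem 6.1). Fixed cuts of a dendrogram computed deterministically from layer-averaged target distances can lose $\Omega(\min\{L,N\})$, the same order as a flat method (Proposition 4.1).

## 2 Related Works

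**Personalized federated fine-tuning.** FedLEASE [16] clusters the clients once for all layers. HiLoRA [14] combines root, cluster and leaf adapters, and finds its clusters from layer-averaged distances. FedTreeLoRA [3] lets the resolution depend on depth. Its analysis concerns convergence for a given tree and does not compare sharing structures. The methods pFedLA [12] and LAGA [17] use layer-specific aggregation weights without a tree. We know of no earlier bound on the cost of nesting under monotone heterogeneity.

**The price of hierarchy.** For one metric, constant-factor hierarchies exist for $k$-center [5] and for $k$-median and $k$-means [11, 15]. Arutyunova and Röglin [2] determine the exact constants for radius and diameter objectives. Nikoleit et al. [13] give a constant lower bound for $k$-median. Successive refinement [7] is the analogous question in source coding. Chakrabarty et al. [4] allow several metrics, but study the complexity of choosing one set of centers for all of them. We require a chain of partitions for a growing sequence of metrics, and the price becomes polynomial.

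**Borrowed tools.** Chaining representatives across geometric scales comes from the hierarchical clustering literature [5, 11]. That a uniformly random representative doubles the expected squared error is standard [1]. The objective "error plus number of clusters" is that of DP-means [10]. Our hard instance uses a Chinese remainder code [8] and an elementary list-recovery count.

## 3 Preliminaries

### 3.1 Adapters and Sharing Schemes

Client $i\in\{1,\dots,N\}$ has a target adapter $\theta_{l,i}=B_{l,i}A_{l,i}$ at layer $l\in\{1,\dots,L\}$. All norms are Frobenius norms. Write
$$D^{(l)}_{ij}=\|\theta_{l,i}-\theta_{l,j}\|,\qquad D^{global}=\frac1L\sum_l D^{(l)}.$$

**Assumption 3.1 (Monotone heterogeneity).** For all $i,j$, we have $D^{(1)}_{ij}\le\dots\le D^{(L)}_{ij}$.

We call such an instance *monotone*. The assumption is our idealization of the depth trend measured in [3, Appendix G]. In our examples the targets are written as vectors. They become rank-one adapters on taking $B_{l,i}$ to be the vector and $A_{l,i}$ to be a unit row common to all clients.

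A *scheme* $\mathbf P=(P_1,\dots,P_L)$ assigns a partition of the clients to each layer. We distinguish three restrictions.

- It is *flat* if all the $P_l$ are equal.
- It is a *tree* if each $P_{l+1}$ refines $P_l$.
- It is *laminar* if any two of its cells, from any layers, are nested or disjoint.

Trees are laminar, as are arbitrary cuts of one dendrogram. We write $P\wedge P'$ for the common refinement of two partitions.

With one expert per cell, the error at layer $l$ is
$$\mathcal E_l(P)=\sum_{S\in P}\min_x\sum_{i\in S}\|\theta_{l,i}-x\|^2=\sum_{S\in P}\frac1{2|S|}\sum_{i,j\in S}\big(D^{(l)}_{ij}\big)^2.\tag{1}$$
Refining $P$ cannot increase $\mathcal E_l(P)$. Under Assumption 3.1, $\mathcal E_l(P)$ is nondecreasing in $l$. The *error* and *size* of a scheme are
$$\mathcal E(\mathbf P)=\sum_l\mathcal E_l(P_l),\qquad K(\mathbf P)=\sum_l|P_l|.$$
This additive error is the excess squared prediction loss of a linear residual network whose layers read separate blocks of an isotropic input and add their results to the output.

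Our lower bounds allow more freedom. In a *$q$-mixed model* on $\mathbf P$, each cell of each layer holds $q$ experts of arbitrary rank. Each client uses its own linear combination $\hat\theta_{l,i}$ of its cell's experts, and the error is $\sum_{l,i}\|\hat\theta_{l,i}-\theta_{l,i}\|^2$. After any aggregation step, FedTreeLoRA is a $2$-mixed model on a tree.

### 3.2 Problem Formulation

**Error against size.** For $\alpha\ge1$, define
$$\beta^*(N,L,\alpha)=\sup\ \min\left\{\frac{K(\mathbf P)}{K(\mathbf Q)}:\ \mathbf P\text{ is a tree and }\mathcal E(\mathbf P)\le\alpha\,\mathcal E(\mathbf Q)\right\}.$$
The supremum is over monotone instances with $N$ clients and at most $L$ layers, and over all schemes $\mathbf Q$. We allow $L=\infty$. Using singletons in every layer shows that $\beta^*\le N$.

**Statistical risk.** Suppose that $\theta_{l,i}\in\mathbb R^d$ and that local training returns $Y_{l,i}=\theta_{l,i}+\xi_{l,i}$, with independent $\xi_{l,i}\sim\mathcal N(0,I/d)$. This models estimating $B$ with a common frozen $A$, with the total noise variance normalized to one. Averaging the observations within the cells of a fixed scheme has expected squared error
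$$\operatorname{Risk}(\mathbf P)=\mathcal E(\mathbf P)+K(\mathbf P).$$
Thus the error is the squared bias and the size is the variance. Let $\mathrm{OPT}$ be the least risk of any scheme.

The *Cluster-External estimator* gives a client $i$ in cell $S\in P_l$ the adapter
$$\hat\theta_{l,i}=\frac{\lambda_{l,i}}{|S|}\sum_{j\in S}Y_{l,j}+\frac{1-\lambda_{l,i}}{N-|S|}\sum_{j\notin S}Y_{l,j},\qquad\lambda_{l,i}\in[0,1].\tag{2}$$
As in [3], the second term is zero when $|S|=N$.

## 4 Motivating Examples

**Observation 1: Growing distances do not make good clusterings nested.** Take $N=n^3$ clients, indexed by $(x,y)\in[n]\times[n^2]$, and orthonormal vectors $e_x,f_y$. The target is $e_x/\sqrt n$ in each of $n$ shallow layers and $e_x/\sqrt n+f_y$ in one final layer. This instance is monotone.

Group by $x$ in the shallow layers and by $y$ in the last. The size is $2n^2$ and the error is below $n^2$, so $\mathrm{OPT}<3n^2$.

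Any two distinct clients satisfy $\sum_l(D^{(l)}_{ij})^2\ge2$. In a tree, $P_L$ refines every $P_l$, so (1) gives
$$\mathcal E(\mathbf P)\ge\sum_l\mathcal E_l(P_L)\ge N-|P_L|.$$
Every tree therefore has risk at least $N$, which exceeds $\mathrm{OPT}$ by a factor of more than $N^{1/3}/3$.

**Observation 2: Averaging distances can hide a good tree.** One deep layer can cancel all the structure that the shallow layers contribute to $D^{global}$.

**Proposition 4.1.** *Let $N,L\ge2$ and $k=\min\{L-1,N\}$. Fix any deterministic rule that maps $D^{global}$ to a dendrogram. There is a monotone instance with $k+1$ layers on which some tree has risk at most $3N$, while both of the following have risk at least $kN/6$:*

1. *every flat scheme;*
2. *every estimator (2) with fixed coefficients and fixed cuts of the rule's dendrogram.*

The proof is in Appendix D. The next section extends Observation 1 to many scales and constructs trees that match the resulting bound.

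## 5 The Trade-off between Error and Size

The trade-off is governed by
$$\Psi(N,L,\alpha)=\max\left\{N^{1-1/m}\,\alpha^{-(m-1)/2}:\ m\in\{1,2,\dots\},\ \alpha^{m-1}\le L\right\}.$$
This quantity is at least $1$, nondecreasing in $L$ and nonincreasing in $\alpha$.

### 5.1 Constructing a Tree

We group the layers into bands within which the clustering cost varies by a factor of at most $\alpha$. Each band contributes one partition, and all deeper bands refine it. Inside a band, clusters are merged through representatives. The most expensive layers stay local.

**Theorem 5.1.** *Let Assumption 3.1 hold, and let $\alpha\ge2$ and $\tau>0$. Given the targets and any scheme $\mathbf Q$, one can compute in polynomial time a tree $\mathbf P$ with*
$$K(\mathbf P)\le8\,\Psi(N,L,\alpha)\big(K(\mathbf Q)+\mathcal E(\mathbf Q)/\tau\big),\qquad\mathcal E(\mathbf P)\le16\alpha\big(\tau K(\mathbf Q)+\mathcal E(\mathbf Q)\big).$$
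*Moreover, $\beta^*(N,L,32\alpha)\le16\,\Psi(N,L,\alpha)$.*

The proof, in Appendix A, attains the error bound with experts that are themselves clients' targets. The construction therefore needs no increase in LoRA rank.

### 5.2 A Matching Lower Bound

In the hard instance, successive groups of layers reveal the client's index modulo larger and larger primes. Each group only adds a feature orthogonal to the earlier ones. An unconstrained scheme clusters by the newest residue alone. An accurate tree must retain enough residues to identify the client.

**Theorem 5.2.** *Let $1\le m\le M$ and $R\ge2$ be integers, and put $z=\max\{1,N^{1/m}R^{-(m-1)/2}\}$. There is a monotone rank-one instance with $N$ clients and $1+R+\dots+R^{M-1}$ layers that has the following properties.*

1. *Some scheme $\mathbf Q$ has $K(\mathbf Q)\le2MzR^{M-1}$ and $\mathcal E(\mathbf Q)\le N(M-1)/(R-1)$.*
2. *If a $q$-mixed model on a laminar scheme $\mathbf P$ has error below $N(M-m+1)/4$, then*
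$$K(\mathbf P)\ \ge\ \Big|\bigwedge_lP_l\Big|\ >\ \frac{N}{2\binom Mm(2q)^m}.$$

The proof is in Appendix B.

### 5.3 The Resulting Frontier

**Corollary 5.3.**

*(a) For every $\varepsilon>0$ there are $c,C>0$ such that, for all $N$, $L$ and $\alpha\ge\max\{64,N^\varepsilon\}$,*
$$c\,\Psi(N,L,C\alpha)\le\beta^*(N,L,\alpha)\le16\,\Psi(N,L,\alpha/32).$$

*(b) For fixed $a\in(0,1]$ and $N\to\infty$,*
$$\beta^*(N,\infty,N^a)=\Theta_a\big(N^{b(a)}\big),\qquad b(a)=\max_{m\in\{1,2,\dots\}}\,(m-1)\Big(\frac1m-\frac a2\Big).$$

*(c) For fixed $\alpha\ge64$ and $N\to\infty$, we have $\beta^*(N,\infty,\alpha)=N\exp(-\Theta_\alpha(\sqrt{\ln N}))$. If instead $\alpha\to\infty$ and $\alpha=N^{o(1)}$, then*
$$\beta^*(N,\infty,\alpha)=N\exp\Big(-(1+o(1))\sqrt{2\ln N\,\ln\alpha}\Big).$$
*Both lower bounds in (c) use only $N^{o(1)}$ layers.*

The proof is in Appendix C. For fixed $q$, the lower bounds also hold, with adjusted constants, for $q$-mixed models on laminar schemes. The breakpoints of $b$ lie at $a=2/(m(m+1))$:

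| Allowed error factor | $N$ | $N^{1/3}$ | $N^{1/6}$ | $N^{1/10}$ | constant |
|---|---|---|---|---|---|
| Order of the size factor | $1$ | $N^{1/3}$ | $N^{1/2}$ | $N^{3/5}$ | $N^{1-o(1)}$ |

## 6 Consequences for Statistical Risk

The two factors balance at $a=1/3$, so Observation 1 has the worst possible order.

**Theorem 6.1.** *In the Gaussian model of Section 3.2, suppose that $\rho=\min\{L,N^{1/3}\}\ge5$.*

*(a) Every monotone instance has a tree with risk at most $24\rho\cdot\mathrm{OPT}$.*

*(b) For every $d\ge100N$ there is a monotone instance with at most $L$ layers and $\mathrm{OPT}\le9N/\rho$ on which the following holds with probability at least $1-2e^{-N/2}$. Simultaneously for all trees and all coefficients $\lambda_{l,i}\in[0,1]$, the estimator (2) has squared error at least $N/2048$.*

Because the bound in (b) is simultaneous, it covers trees and coefficients learned from the data. No change of distance, linkage rule or splitting threshold can avoid it. A small departure from nesting does give a better guarantee.

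**Proposition 6.2.** *For every integer $t\ge1$, every monotone instance has a scheme with risk at most $2\min\{L,N\}^{1/t}\cdot\mathrm{OPT}$ that is constant on each of at most $t$ blocks of consecutive layers.*

Both proofs are in Appendix D. The table compares the best scheme of each kind, chosen with knowledge of the targets.

| Sharing structure | Worst-case risk divided by $\mathrm{OPT}$ |
|---|---|
| Flat | $\Theta(\min\{L,N\})$ |
| Cuts of a dendrogram determined by $D^{global}$ | $\Omega(\min\{L,N\})$ |
| Tree | $\Theta(\min\{L,N^{1/3}\})$ |
| $t$ unrelated partitions | $O(\min\{L,N\}^{1/t})$ |

Three unrelated partitions thus achieve the worst-case guarantee of an entire tree, and four improve on it.

## 7 Conclusion

Under additive squared error, heterogeneity that grows with depth does not make tree-structured sharing near-optimal. A well-chosen tree has a worst-case risk ratio of order $\min\{L,N^{1/3}\}$, compared with $\min\{L,N\}$ for a flat scheme. Cluster-External mixing cannot reduce this order. Allowing clients to regroup can.

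These are worst-case asymptotic results with unoptimized constants. The model omits interactions between layers, so it does not contradict the ablation in [3], where independent clustering performed worse with 20 clients. The lower bounds also do not cover local fine-tuning after the final aggregation, or a mixture over the experts of all clusters.

## References

1. D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA, 2007.
2. A. Arutyunova and H. Röglin. The price of hierarchical clustering. arXiv:2205.01417.
3. J. Bian, L. Wang, L. Zhang and J. Xu. FedTreeLoRA: Reconciling statistical and functional heterogeneity in federated LoRA fine-tuning. ICML, 2026. arXiv:2603.13282.
4. D. Chakrabarty, J. Conroy and A. Sarkar. Clustering in varying metrics. arXiv:2510.07860.
5. S. Dasgupta and P. Long. Performance guarantees for hierarchical clustering. JCSS, 2005.
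6. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
7. W. Equitz and T. Cover. Successive refinement of information. IEEE Trans. Inf. Theory, 1991.
8. O. Goldreich, D. Ron and M. Sudan. Chinese remaindering with errors. IEEE Trans. Inf. Theory, 2000.
9. E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
10. B. Kulis and M. Jordan. Revisiting k-means: New algorithms via Bayesian nonparametrics. ICML, 2012.
11. G. Lin, C. Nagarajan, R. Rajaraman and D. Williamson. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput., 2010.
12. X. Ma, J. Zhang, S. Guo and W. Xu. Layer-wised model aggregation for personalized federated learning. CVPR, 2022.
13. H. Nikoleit, A. Anand, A. M. Naredla and H. Röglin. The art of being difficult: Combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849.
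14. Z. Peng et al. HiLoRA: Hierarchical low-rank adaptation for personalized federated learning. arXiv:2603.02785.
15. C. G. Plaxton. Approximation algorithms for hierarchical location problems. JCSS, 2006.
16. L. Wang, J. Bian, L. Zhang and J. Xu. Adaptive LoRA experts allocation and selection for federated fine-tuning. NeurIPS, 2025.
17. Layer-wise client geometry for personalized federated learning. arXiv:2612.30702.

## Appendix A: Proof of Theorem 5.1

We first show how to nest partitions whose errors decrease geometrically.

**Lemma A.1.** *Let Assumption 3.1 hold, and let $l_0\ge\dots\ge l_J$ be layers. Let $C_0,\dots,C_J$ be partitions that refine a partition $H$ and satisfy $\mathcal E_{l_s}(C_s)\le4^{-s}U$. Then there are partitions $T_0=C_0,T_1,\dots,T_J$, each refining the next and all refining $H$, with*
$$|T_s|\le|C_s|,\qquad\mathcal E_{l_s}(T_s)\le8U.$$

*Proof.* Independently choose a uniformly random representative in each cell of each $C_s$. Let $f_s$ send a client to the representative of its $C_s$-cell. Put $r_{-1}=\mathrm{id}$ and $r_s=f_s\circ r_{s-1}$, and let $T_s$ be the partition into fibers of $r_s$.

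Then $T_0=C_0$, each $T_s$ refines $T_{s+1}$, and $|T_s|\le|C_s|$. Every $f_s$ maps each cell of $H$ into itself, so $T_s$ refines $H$.

Let $I$ be an independent uniformly random client. The variable $r_{s-1}(I)$ is independent of $f_s$. Given $r_{s-1}(I)$, the client $r_s(I)$ is therefore uniform in the same $C_s$-cell. By induction, every $r_s(I)$ is uniform over all clients. It follows from (1) that
$$V_s=\sum_i\Big(D^{(l_s)}_{r_{s-1}(i),\,r_s(i)}\Big)^2\quad\text{satisfies}\quad\mathbb EV_s=2\,\mathcal E_{l_s}(C_s)\le2\cdot4^{-s}U.$$
Fix an outcome with $\sum_s2^sV_s\le4U$.

For $t\le s$ we have $D^{(l_s)}\le D^{(l_t)}$ entrywise. The triangle inequality and Cauchy–Schwarz give
$$\sum_i\Big(D^{(l_s)}_{i,\,r_s(i)}\Big)^2\le\sum_i\Big(\sum_{t\le s}D^{(l_t)}_{r_{t-1}(i),\,r_t(i)}\Big)^2\le\Big(\sum_{t\le s}2^{-t}\Big)\sum_{t\le s}2^tV_t\le8U.$$
The left side is the error of $T_s$ when the cell of client $i$ uses the target of $r_s(i)$ as its expert. ∎

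Such an outcome can be found in polynomial time by the method of conditional expectations. Indeed, after some representatives have been fixed, each sequence $r_0(i),r_1(i),\dots$ is still a Markov chain with known transitions.

**Stage 1: layer budgets.** Write $\Psi=\Psi(N,L,\alpha)$ and $F_l(P)=|P|+\mathcal E_l(P)/\tau$. Define
$$g_l=\min_{l'\ge l}F_{l'}(Q_{l'}),\qquad o_l=\max\{g_l,\ g_L/L\}.$$
Then
$$1\le o_1\le\dots\le o_L\le Lo_1,\qquad\sum_lo_l\le2\sum_lF_l(Q_l).\tag{3}$$

For $x\ge o_1$, let $\ell(x)$ be the deepest layer with $o_l\le x$. Let $G(x)$ be a partition $Q_{l'}$ that attains the minimum defining $g_{\ell(x)}$. Since $F_l(P)$ is nondecreasing in $l$,
$$F_l(G(x))\le x\qquad\text{whenever }o_l\le x.\tag{4}$$

**Stage 2: a skeleton of common refinements.** Put $u_k=\alpha^{-k}\min\{o_L,N/\Psi\}$ for $k\ge0$.

Assign singletons to every layer with $o_l>u_0$. If such a layer exists, then $u_0=N/\Psi$, so that layer has zero error and $N<\Psi o_l$ cells.

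If other layers remain, choose $m\ge1$ with $u_m<o_1\le u_{m-1}$. By (3), $\alpha^{m-1}\le u_0/o_1\le L$. Thus $m$ is admissible in the definition of $\Psi$, and
$$u_0\le N/\Psi\le N^{1/m}\alpha^{(m-1)/2}.$$
Consequently,
$$\prod_{k=1}^{m-1}u_k=u_0^{m-1}\alpha^{-m(m-1)/2}\le N^{1-1/m}\alpha^{-(m-1)/2}\le\Psi.\tag{5}$$

Let $H_m$ be the one-cell partition, and set $H_k=G(u_k)\wedge H_{k+1}$ for $k=m-1,\dots,0$. By (4), $|G(u_k)|\le u_k$. Hence (5) gives $|H_k|\le|H_1|\le\Psi$ for all $k\ge1$.

**Stage 3: filling in the bands.** Fix $k\in\{0,\dots,m-1\}$. Band $k$ consists of the layers with $u_{k+1}<o_l\le u_k$. Put $x_s=4^{-s}u_k$, and let $J$ be the largest index with $x_J\ge o_1$. Apply Lemma A.1 with
$$l_s=\ell(x_s),\qquad C_s=G(x_s)\wedge H_{k+1},\qquad H=H_{k+1},\qquad U=\tau u_k.$$
Its hypothesis follows from (4), because refinement does not increase error.

Give a layer $l$ in the band the partition $P_l=T_s$, where $x_s/4<o_l\le x_s$. Then $l\le l_s$, so
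$$|P_l|\le x_s\Psi\le4\Psi o_l,\qquad\mathcal E_l(P_l)\le8\tau u_k\le8\alpha\tau o_l.\tag{6}$$
The singleton layers satisfy the same final bounds.

Within a band, deeper layers receive smaller or equal values of $s$, and hence finer partitions. Every partition used in band $k$ refines $H_{k+1}$ and is refined by $T_0=H_k$. The bands therefore join into a tree. Summing (6) and using (3) proves both inequalities of the theorem. Since $m\le1+\log_2L$ and $J\le\log_4N$, the construction takes polynomial time.

For the bound on $\beta^*$, take $\tau=\mathcal E(\mathbf Q)/K(\mathbf Q)$ if $\mathcal E(\mathbf Q)>0$. If $\mathcal E(\mathbf Q)=0$, group the clients with equal targets in each layer. By Assumption 3.1 this is a tree. It has zero error and size at most $K(\mathbf Q)$. ∎

## Appendix B: Proof of Theorem 5.2

**Stage 1: the instance.** By Bertrand's postulate, choose primes
$$p_h\in(zR^{h-1},\,2zR^{h-1}],\qquad h=1,\dots,M.$$
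They are distinct because $R\ge2$. Any $m$ of them have product greater than $z^mR^{m(m-1)/2}\ge N$. A client $i\in\{1,\dots,N\}$ is therefore determined by its residues modulo any $m$ of them.

Take orthonormal vectors $e_{h,v}$ for $1\le h\le M$ and $0\le v<p_h$. Divide the layers into $M$ consecutive groups, where group $h$ has $R^{M-h}$ layers. In every layer $l$ of group $h$, set
$$\theta_{l,i}=\sum_{t=1}^h\gamma_t\,e_{t,\ i\bmod p_t},\qquad\gamma_t^2=R^{t-M}.$$
Each new group adds an orthogonal component, so the instance is monotone.

**Stage 2: an unconstrained scheme.** In group $h$, partition the clients by $i\bmod p_h$. The group contributes at most $R^{M-h}p_h\le2zR^{M-1}$ to the size.

Use $\gamma_he_{h,v}$ as the expert for residue $v$. Group $1$ has zero error, and each later group has error at most
$$R^{M-h}\,N\sum_{t<h}R^{t-M}\le\frac N{R-1}.$$
This proves part 1.

**Stage 3: a cell serves few clients accurately.** Consider a $q$-mixed model on a laminar scheme $\mathbf P$, and put $P^*=\bigwedge_lP_l$. The cells that contain a given client form a chain, so their intersection is one of them. Thus $|P^*|\le K(\mathbf P)$.

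In each group $h$, select a layer $l_h$ with the least total error. Call client $i$ *accurate in group $h$* if
$$\|\hat\theta_{l_h,i}-\theta_{l_h,i}\|^2<\gamma_h^2/2.$$

Fix a cell $S\in P^*$ and a group $h$. At layer $l_h$, all clients in $S$ use the same $q$ experts. Project those experts onto $\operatorname{span}\{e_{h,v}\}_v$. Let $V$ be the span of the projections, and let $\Pi_V$ be the orthogonal projection onto $V$.

If $i\in S$ is accurate in group $h$ and $v=i\bmod p_h$, then $\operatorname{dist}(e_{h,v},V)^2<1/2$. Equivalently, $\|\Pi_Ve_{h,v}\|^2>1/2$. On the other hand,
$$\sum_v\|\Pi_Ve_{h,v}\|^2=\dim V\le q.$$
The clients of $S$ that are accurate in group $h$ therefore have at most $2q$ different residues modulo $p_h$.

Since any $m$ residues determine the client, at most $\binom Mm(2q)^m$ clients of $S$ are accurate in $m$ or more groups.

Now suppose that $|P^*|\le N/\big(2\binom Mm(2q)^m\big)$. Then at least $N/2$ clients are inaccurate in at least $M-m+1$ groups each. By the choice of $l_h$, the total error is at least
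$$\sum_hR^{M-h}\cdot\frac{\gamma_h^2}2\cdot\#\{i:\ i\text{ is inaccurate in group }h\}\ \ge\ \frac{N(M-m+1)}4.$$
This is the contrapositive of part 2. ∎

## Appendix C: Proof of Corollary 5.3

Cluster means form a $1$-mixed model. Theorem 5.2 therefore gives
$$\beta^*(N,L,\alpha)\ge\frac{N}{4M\binom Mm2^m\,zR^{M-1}},\tag{7}$$
provided that
$$R-1>\frac{4\alpha(M-1)}{M-m+1}\qquad\text{and}\qquad L\ge1+R+\dots+R^{M-1}.\tag{8}$$
For $q$-mixed models on laminar schemes, replace $2^m$ by $(2q)^m$.

**Part (a).** The upper bound is Theorem 5.1.

For the lower bound, write the terms of $\Psi$ as $\psi_m(\alpha)=(N^{1/m}\alpha^{-1/2})^{m-1}$. Put $m_0=\lceil2/\varepsilon\rceil$ and $R=\lceil4m_0\alpha\rceil+1\le6m_0\alpha$. For $m\ge m_0$ we have $\psi_m(2R)\le1=\psi_1(2R)$. Hence the maximum defining $\Psi(N,L,2R)$ is attained at some $m\le m_0$.

If $m\ge2$, the inequality $\psi_m(2R)\ge\psi_{m-1}(2R)$ gives $N\ge(2R)^{m(m-1)/2}$. Thus $z=N^{1/m}R^{-(m-1)/2}$, which also holds for $m=1$.

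Take $M=m$. The first condition in (8) holds by the choice of $R$. The second holds because $1+R+\dots+R^{m-1}\le(2R)^{m-1}\le L$. Now (7) gives
$$\beta^*(N,L,\alpha)\ge\frac{\psi_m(R)}{m2^{m+2}}\ge\frac{\Psi(N,L,12m_0\alpha)}{m_02^{m_0+2}}.$$

**Part (b).** Apply (a) with $\varepsilon=a$. For large $N$, only terms with $m\le4/a$ can exceed $1$ in either bound. Multiplying $\alpha$ by a constant changes each such term by a factor bounded in terms of $a$. Finally, $\psi_m(N^a)=N^{(m-1)(1/m-a/2)}$.

**Part (c).** Put $\alpha'=\alpha/32$. By the arithmetic–geometric mean inequality,
$$\ln\frac N{\Psi(N,\infty,\alpha')}=\min_m\Big(\frac{\ln N}m+\frac{m-1}2\ln\alpha'\Big)\ge\sqrt{2\ln N\,\ln\alpha'}-\tfrac12\ln\alpha'.$$
Together with Theorem 5.1, this proves both upper bounds.

For the lower bounds, fix $\delta\in(0,1]$ and put $R=\lceil8\alpha/\delta\rceil+1$. Let $m$ be the least positive integer with $R^{m(m-1)/2}\ge N$, and set $M=m+\lceil\delta m\rceil$. Then
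$$z=1,\qquad m\le\sqrt{2\ln N/\ln R}+2,\qquad\frac{M-1}{M-m+1}<\frac2\delta.$$
So (8) holds with $L=\infty$. Using $M\le2^M$, $\binom Mm\le2^M$ and $R\ge4$ in (7), we obtain
$$\ln(N/\beta^*)\le M\ln(8R).$$

For fixed $\alpha$ and $\delta=1$, the right side is $O_\alpha(\sqrt{\ln N})$. If $\alpha\to\infty$ and $\alpha=N^{o(1)}$, it is at most $(1+\delta+o(1))\sqrt{2\ln N\ln\alpha}$, and we let $\delta$ tend to zero sufficiently slowly. In both cases there are at most $2R^{M-1}=N^{o(1)}$ layers. ∎

## Appendix D: Proofs of the Risk Bounds

### D.1 Proof of Theorem 6.1

**Part (a).** Let $\mathbf Q$ attain $\mathrm{OPT}$, and take $\tau=1$. The flat scheme that uses $Q_L$ everywhere is a tree, and its risk is at most $L\,F_L(Q_L)\le L\cdot\mathrm{OPT}$.

Also, $\Psi(N,L,N^{1/3})\le N^{b(1/3)}=N^{1/3}$. Theorem 5.1 with $\alpha=N^{1/3}$ therefore gives a tree with risk at most $24N^{1/3}\cdot\mathrm{OPT}$. Take the better of the two trees.

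**Part (b), Stage 1: the instance.** Use the instance of Appendix B with $m=M=2$ and $R=\lfloor\rho\rfloor-1$. Then $R\ge\max\{4,0.6\rho\}$, $R^3\le N$ and $z=\sqrt{N/R}\ge R$. There are $R+1\le L$ layers, and the $p_1+p_2\le4zR\le N$ basis vectors fit in $\mathbb R^d$. Moreover,
$$\mathrm{OPT}\le4\sqrt{NR}+\frac N{R-1}\le\frac{16N}{3R}\le\frac{9N}\rho.$$

Let $P$ be the tree's partition at the last layer. For every outcome of the noise, (2) is a $2$-mixed model. If $|P|\le N/32$, Theorem 5.2 shows that its error is at least $N/4$. Assume from now on that $|P|>N/32$.

**Stage 2: mixing cannot remove the cost of many cells.** Stack the last layer's targets and noise into $N\times d$ matrices $X$ and $Z$. The estimator at that layer is $W(X+Z)$, where $W$ is the $N\times N$ matrix of weights in (2). We claim that
$$\|(W-I)X\|^2+\|W\|^2\ge\frac{|P|-1}{16}\ge\frac N{1024}.\tag{9}$$

Consider a client $i$ in a cell $S$ with $|S|\le N/2$, and let $\lambda$ be its coefficient.

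- If $\lambda\ge1/4$, row $i$ of $W$ has squared norm at least $1/(16|S|)$.
- If $\lambda<1/4$, consider the coordinate $e_{2,\,i\bmod p_2}$, in which the target of $i$ equals $1$. At most $N/p_2$ other clients have this residue, and $p_2>R^2\ge16$. This coordinate of $(WX)_i$ is therefore at most $\lambda+2/p_2<1/2$. So row $i$ of $(W-I)X$ has squared norm at least $1/4$.

Each such cell thus contributes at least $1/16$ to the left side of (9). At most one cell has more than $N/2$ clients, and $N\ge125$. This proves (9).

**Stage 3: a bound uniform in $W$.** We use the following estimate [6, Theorem II.13]. For an $n\times N$ standard Gaussian matrix with $n\ge N$, each of the events
$$s_{\max}>\sqrt n+\sqrt N+t\qquad\text{and}\qquad s_{\min}<\sqrt n-\sqrt N-t$$
has probability at most $e^{-t^2/2}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

Fix an $N$-dimensional subspace that contains the rows of $X$. Write $Z=Z_\parallel+Z_\perp$ for the components of $Z$ inside and orthogonal to this subspace. Take $t=\sqrt N$ and recall that $d\ge100N$. With probability at least $1-2e^{-N/2}$,
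$$s_{\max}(Z_\parallel)\le0.3,\qquad s_{\min}(Z_\perp)\ge\sqrt{0.99}-0.2>0.79.$$
On this event, every matrix $W$ satisfies
$$\begin{aligned}\|W(X+Z)-X\|^2&=\|(W-I)X+WZ_\parallel\|^2+\|WZ_\perp\|^2\\&\ge\tfrac12\|(W-I)X\|^2+(0.79^2-0.3^2)\|W\|^2\\&\ge\tfrac12\big(\|(W-I)X\|^2+\|W\|^2\big).\end{aligned}$$
The first inequality uses $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$. Combining this with (9) gives error at least $N/2048$. ∎

### D.2 Proof of Proposition 4.1

Choose $\Delta$ sufficiently large in terms of $N$ and $k$. Give the rule the distance matrix whose off-diagonal entries all equal $\Delta/(k+1)$. Order the leaves of the resulting dendrogram so that every cluster is an interval. Assign alternating signs $\sigma_i\in\{\pm1\}$ in this order.

In the first $k$ layers, let $\theta_{l,i}=\sigma_ie$ for a unit vector $e$. In the last layer, place distinct clients $i,j$ at distance $\Delta-k|\sigma_i-\sigma_j|$.

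These distances are realizable in $\mathbb R^N$ for large $\Delta$, whatever the signs. Indeed, after division by $\Delta$ they approach those of a regular simplex, and the Gram matrix of that simplex's edges from one vertex is positive definite. The instance is monotone once $\Delta\ge2k+2$. Its matrix $D^{global}$ is exactly the one given to the rule.

The tree that groups by sign in the first $k$ layers and uses singletons in the last has risk $2k+N\le3N$.

A flat scheme either uses singletons and has risk $(k+1)N$, or has error at least $(\Delta-2k)^2/2$ in the last layer. For large $\Delta$, this proves the first claim.

For the second claim, consider one of the first $k$ layers and a client in a cluster $S$ of the dendrogram. The sum of the signs has absolute value at most $1$ on $S$ and at most $2$ on its complement. The estimator (2) therefore has mean $\mu e$ and total variance $v$, where
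$$|\mu|\le\frac\lambda{|S|}+\frac{2(1-\lambda)}{N-|S|},\qquad v=\frac{\lambda^2}{|S|}+\frac{(1-\lambda)^2}{N-|S|}.$$
The second terms are omitted if $|S|=N$. Cauchy–Schwarz gives $\mu^2\le5v$, so the client's risk in this layer is at least
$$(1-|\mu|)^2+\mu^2/5\ge1/6.$$
Summing over the $N$ clients and $k$ layers proves the claim. ∎

The matching upper bound for flat schemes, stated in the table of Section 6, follows from two choices. Using $Q_L$ everywhere gives ratio at most $L$, as in D.1. Using singletons everywhere gives ratio at most $N$, because $\mathrm{OPT}\ge L$.

### D.3 Proof of Proposition 6.2

Use Stage 1 of Appendix A with $\tau=1$ and an optimal scheme $\mathbf Q$. Singletons show that $F_l(Q_l)\le N$, so $o_L\le N$. Together with (3), this gives $o_L/o_1\le\Lambda$, where $\Lambda=\min\{L,N\}$.

Give layer $l$ the partition $G(o_1\Lambda^{s/t})$, where $s$ is the least index in $\{1,\dots,t\}$ with $o_l\le o_1\Lambda^{s/t}$. Layers with the same $s$ are consecutive. By (4), layer $l$ has risk at most $\Lambda^{1/t}o_l$. Summing and applying (3) gives total risk at most $2\Lambda^{1/t}\cdot\mathrm{OPT}$. ∎
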